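\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ccab}{\mathcal{C}_{\alpha,\beta}}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Hyp}{{\sf H}}
\newcommand{\Di}{\Delta^{k}}
\newcommand{\DA}{\Delta^{\cA}}
\newcommand{\uD}{\underline{\Delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf A short proof of asymptotic optimality in unstructured sequential testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sequential detection of a signal that affects an unknown subset of independent sensors. Fellouris and Tartakovsky showed that a family of tests based on sums of local statistics has asymptotically minimal expected sample size under the null hypothesis and under every alternative. We give a short, self-contained proof that uses neither renewal theory nor the optimality of Wald's test. Ville's inequality bounds both the error probabilities and the expected sample sizes, and the weak law of large numbers gives the matching lower bound. One further deterministic inequality handles the version of the test with one-bit messages, and removes the second-moment assumption from its optimality theorem.
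\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

A fusion center monitors $K$ independent sensors. The observations $X_1^k,X_2^k,\ldots$ of sensor $k$ are i.i.d., with density $f_1^k$ if the sensor is affected by a signal and $f_0^k$ otherwise. Under the null hypothesis $\Hyp_0$ no sensor is affected, and the law of the data is $\Pro_0$. Under the alternative $\Hyp_1$ the affected sensors form an unknown set $\cA\in\cP$, and the law is $\Pro_1^{\cA}$. Here $\cP$ consists of \textit{all} nonempty subsets of $\{1,\ldots,K\}$. Let $\Fc_t$ be generated by all observations up to time $t$, and put
\[
\xi_s^k:=\log\frac{f_1^k(X_s^k)}{f_0^k(X_s^k)},\quad
Z_t^k:=\sum_{s=1}^t\xi_s^k,\quad
Z_t^{\cA}:=\sum_{k\in\cA}Z_t^k .
\]
Our only assumption on the densities is that the Kullback--Leibler numbers
\[
I_0^k:=\Exp_0[-\xi_1^k],\qquad I_1^k:=\Exp_1^{\{k\}}[\xi_1^k]
\]
are positive and finite. In particular, $\Pro_0$ and $\Pro_1^{\cA}$ are equivalent on $\Fc_t$, where $d\Pro_1^{\cA}/d\Pro_0=e^{Z_t^{\cA}}$, and
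\begin{equation}\label{unit}
\Exp_0[e^{\xi_1^k}]=1\ \ \text{for all }k,\qquad
\Exp_1^{\cA}[e^{-\xi_1^k}]=1\ \ \text{for }k\in\cA .
\end{equation}
We abbreviate $I_0:=\min_k I_0^k$ and $I_1^{\cA}:=\sum_{k\in\cA}I_1^k$.

A sequential test is a pair $(T,d)$, where $T$ is an $\{\Fc_t\}$-stopping time and $d\in\{0,1\}$ is an $\Fc_T$-measurable decision, made on $\{T<\infty\}$. Let $\ccab$ be the class of tests with
\[
\Pro_0(d=1)\le\alpha,\qquad \max_{\cA\in\cP}\Pro_1^{\cA}(d=0)\le\beta .
\]
We write $x\sim y$, $x\prec y$ and $x\succ y$ for $\lim x/y=1$, $\limsup x/y\le1$ and $\liminf x/y\ge1$, respectively. A test in $\ccab$ is \textit{asymptotically optimal} under a given law if its expected sample size is asymptotically equivalent to the infimum over $\ccab$ as $\alpha,\beta\to0$.

If $\cA$ is known, Wald's Sequential Probability Ratio Test (SPRT) is exactly optimal \cite{ww}. The case of a single affected sensor in an unknown position was treated in \cite{tly}. For the unstructured class $\cP$, Fellouris and Tartakovsky \cite{ft} proposed the following test. Given thresholds $A,B>0$ and statistics $\hat Z^k$, each adapted to the observations of sensor $k$, set $\hat Z_t:=\sum_{k=1}^K\hat Z_t^k$ and
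\begin{align*}
\check T_A&:=\inf\{t\ge1: Z_t^k\le-A\ \text{for all }k\},\\
\hat T_B&:=\inf\{t\ge1:\hat Z_t\ge B\}.
\end{align*}
The test stops at $T^*:=\min\{\check T_A,\hat T_B\}$, with $d^*=1$ if $\hat T_B\le\check T_A$ and $d^*=0$ otherwise. The conditions on the local statistics are that, for all $k$ and $t$,
\begin{align}
\hat Z_t^k&\le\max_{0\le s\le t}Z_s^k,\label{up}\\
\hat Z_t^k&\ge\max\{Z_t^k-\Di,0\},\label{low}
\end{align}
where the $\Di\ge0$ are constants.\footnote{In \cite{ft} the maximum in \eqref{up} is over $1\le s\le t$. Including $Z_0^k=0$ only weakens the condition, and makes it compatible with \eqref{low}.} The basic example is $\hat Z_t^k=\max\{Z_t^k,0\}$. The thresholds are
\begin{equation}\label{AB}
A=|\log\beta|,\qquad B=F^{-1}(\alpha),
\end{equation}
where $F(x):=e^{-x}\sum_{j=0}^{K-1}x^j/j!$ is the probability that a sum of $K$ independent standard exponential variables exceeds $x$. The main result of \cite{ft} is the following.

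\vspace{0.2cm}
\begin{theorem}\label{main}
Assume \eqref{up} and \eqref{AB}. Then $(T^*,d^*)\in\ccab$ for all $\alpha,\beta\in(0,1)$ and, as $\alpha,\beta\to0$,
\begin{equation}\label{opt0}
\Exp_0[T^*]\sim\inf_{(T,d)\in\ccab}\Exp_0[T]\sim\frac{|\log\beta|}{I_0}.
\end{equation}
If \eqref{low} also holds, with each $\Di$ fixed or, more generally, $\Di=o(|\log\alpha|)$, then for every $\cA\in\cP$
\begin{equation}\label{opt1}
\Exp_1^{\cA}[T^*]\sim\inf_{(T,d)\in\ccab}\Exp_1^{\cA}[T]\sim\frac{|\log\alpha|}{I_1^{\cA}}.
\end{equation}
\end{theorem}
\vspace{0.2cm}

It is assumed in \cite{ft} that $|\log\alpha|/|\log\beta|$ has a positive limit. We will not need this restriction.

The proof in \cite{ft} imports all three of its sample size estimates. The lower bound rests on the Wald--Wolfowitz theorem and the asymptotics of the SPRT. The upper bound under $\Hyp_1$ rests on the renewal theorem for first passage times. The upper bound under $\Hyp_0$, where $K$ random walks must be below $-A$ \textit{simultaneously}, is taken from \cite[Theorem 2]{tly}.

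Later papers prove such estimates for related tests. In \cite{ft2}, the lower bound comes from a change of measure and a law of large numbers for running maxima. The upper bounds come from summing tail probabilities under complete convergence, with a separate result for independent increments. In \cite{sf}, simultaneous crossing is handled by a lemma that assumes second moments. Chernoff bounds avoid that assumption; see \cite{xf1}. The argument closest to ours is that of Xing and Fellouris \cite[Theorem IV.2]{xf2}. In the tradition of Lai \cite{lai}, they bound a stopping time pathwise in terms of the \textit{last time} at which a log-likelihood ratio lies below a line, and estimate the moments of that time separately.

\subsection{Main contributions}

We prove Theorem \ref{main} from two textbook facts. One is the weak law of large numbers. The other is Ville's inequality \cite{ville}: if $S$ is a random walk (i.i.d. increments, $S_0=0$) with $\Exp[e^{S_1}]\le1$, then
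\begin{equation}\label{ville}
\Pro\Bigl(\sup_{t\ge0}S_t\ge x\Bigr)\le e^{-x},\qquad x\ge0 .
\end{equation}
This is the maximal inequality for the nonnegative supermartingale $e^{S_t}$.

Inequality \eqref{ville} is needed in any case to control the errors. The simplification is that it controls the sample size as well. Instead of asking for how \textit{long} a log-likelihood ratio can lag behind a line, we ask by how \textit{much}. The largest lag is itself the supremum of a random walk, so \eqref{ville} applies to it directly. Each stopping time is then bounded by the time at which a straight line reaches a threshold. There is no overshoot to estimate and no series of tail probabilities to sum. Since the bound holds at all times, $K$ simultaneous crossings take no more work than one.

Our second contribution concerns the one-bit test of \cite{ft}, which violates \eqref{low}. Its analysis there occupies the longest proof of the paper and assumes second moments. We reduce it to the same straight-line bound by a deterministic inequality, under no additional assumption.

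The individual tools are classical. Lemma \ref{line} below is Lundberg's inequality of ruin theory, with the martingale proof of Kingman \cite{king}; see also \cite{how}. The lower bound adapts the usual converse argument for the Chernoff--Stein lemma. The error bounds follow \cite{ft}, with only minor shortening. Truncation of increments is familiar from the proof of the elementary renewal theorem \cite{gut}.

Section \ref{sec2} contains the whole proof of Theorem \ref{main}. Section \ref{sec3} treats one-bit communication, and Section \ref{sec4} records two complements.

\section{Main results}\label{sec2}

We begin with the lower bound, which needs a change of measure at only one deterministic time.

\vspace{0.2cm}
\begin{theorem}\label{lower}
As $\alpha,\beta\to0$, for every $\cA\in\cP$,
\[
\inf_{\ccab}\Exp_1^{\cA}[T]\succ\frac{|\log\alpha|}{I_1^{\cA}},\qquad
\inf_{\ccab}\Exp_0[T]\succ\frac{|\log\beta|}{I_0}.
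\]
\end{theorem}
\vspace{0.2cm}

\begin{proof}
Fix $q\in(0,1)$, and let $x:=q|\log\alpha|$ and $n:=\lfloor qx/I_1^{\cA}\rfloor$. For $(T,d)\in\ccab$, the event $G:=\{T\le n,\,d=1,\,Z_n^{\cA}\le x\}$ is in $\Fc_n$, so
\[
\Pro_1^{\cA}(G)=\Exp_0[e^{Z_n^{\cA}};G]\le e^x\alpha=\alpha^{1-q}.
\]
Hence
\begin{equation}\label{early}
\Pro_1^{\cA}(T\le n)\le\alpha^{1-q}+\beta+\Pro_1^{\cA}(Z_n^{\cA}>x).
\end{equation}
The right-hand side does not depend on the test. It tends to $0$ by the weak law of large numbers, because $x/n\to I_1^{\cA}/q>I_1^{\cA}$. Thus $\inf_{\ccab}\Exp_1^{\cA}[T]\succ n$, and letting $q\uparrow1$ proves the first claim.

For the second, take $\cA=\{k\}$ with $I_0^k=I_0$, and interchange the two laws, the two decisions and the two error levels. The log-likelihood ratio is then $-Z^k$, which has drift $I_0$ under $\Pro_0$.
\end{proof}

\vspace{0.2cm}
Next we apply \eqref{ville} to the error probabilities.

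\vspace{0.2cm}
\begin{theorem}\label{errors}
If \eqref{up} holds, then for all $A,B>0$ and $\cA\in\cP$,
\[
\Pro_0(d^*=1)\le F(B),\qquad \Pro_1^{\cA}(d^*=0)\le e^{-A}.
\]
\end{theorem}
\vspace{0.2cm}

\begin{proof}
Let $M^k:=\sup_{t\ge0}Z_t^k$. By \eqref{up}, $d^*=1$ implies $\sum_kM^k\ge B$. Under $\Pro_0$ the $M^k$ are independent, and by \eqref{unit} and \eqref{ville} each is stochastically smaller than a standard exponential variable. Replacing them one at a time by independent exponentials gives $\Pro_0(\sum_kM^k\ge B)\le F(B)$.

Now fix any $k\in\cA$. If $d^*=0$, then $\sup_t(-Z_t^k)\ge A$. By \eqref{unit} and \eqref{ville}, this has $\Pro_1^{\cA}$-probability at most $e^{-A}$.
\end{proof}

\vspace{0.2cm}
The same inequality keeps a random walk above a straight line.

\vspace{0.2cm}
\begin{lemma}\label{line}
Let $S$ be a random walk with integrable increments and $\Exp[e^{-S_1}]<\infty$. For every $J<\Exp[S_1]$ there is a random variable $W\ge0$, with all moments finite, such that
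\[
S_t\ge Jt-W\qquad\text{for all }t\ge0 .
\]
\end{lemma}
\vspace{0.2cm}

\begin{proof}
Let $Y:=J-S_1$. For $0<\theta\le1$, convexity gives $Y\le(e^{\theta Y}-1)/\theta\le e^Y-1$. By dominated convergence, $(\Exp[e^{\theta Y}]-1)/\theta\to\Exp[Y]<0$ as $\theta\downarrow0$, so $\Exp[e^{\theta Y}]\le1$ for some $\theta>0$. Set $W:=\sup_{t\ge0}(Jt-S_t)$. Applying \eqref{ville} to the walk $\theta(Jt-S_t)$ gives $\Pro(W\ge x)\le e^{-\theta x}$.
\end{proof}

\vspace{0.2cm}
Both upper bounds follow at once. Write $\DA:=\sum_{k\in\cA}\Di$.

\vspace{0.2cm}
\begin{theorem}\label{upper}
(i) As $A\to\infty$, $\Exp_0[T^*]\prec A/I_0$.

(ii) If \eqref{low} holds, then for every $\cA\in\cP$, as $B\to\infty$,
\[
\Exp_1^{\cA}[T^*]\prec(B+\DA)/I_1^{\cA}.
\]
In both parts, the other threshold, the statistics $\hat Z^k$ and the constants $\Di$ may vary arbitrarily along the limit.
\end{theorem}
\vspace{0.2cm}

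\begin{proof}
(i) Fix $0<J<I_0$. By \eqref{unit}, Lemma \ref{line} applies under $\Pro_0$ to each walk $-Z^k$. Let $W$ be the largest of the $K$ resulting variables. Then $-Z_t^k\ge Jt-W$ for all $k$ and $t$, so
\begin{equation}\label{path0}
T^*\le\check T_A\le1+(A+W)/J .
\end{equation}

(ii) Fix $0<J<I_1^{\cA}$. By \eqref{unit} and independence, Lemma \ref{line} applies under $\Pro_1^{\cA}$ to $Z^{\cA}$. Together with \eqref{low}, it gives $\hat Z_t\ge Z_t^{\cA}-\DA\ge Jt-W-\DA$ for all $t$, so
\begin{equation}\label{path1}
T^*\le\hat T_B\le1+(B+\DA+W)/J .
\end{equation}

In both cases $W$ is integrable and does not depend on the test. Take expectations, let the threshold tend to infinity, and then let $J$ increase to $I_0$ or $I_1^{\cA}$, respectively.
\end{proof}

\vspace{0.2cm}
We can now conclude. With the thresholds \eqref{AB}, Theorem \ref{errors} gives $(T^*,d^*)\in\ccab$. Since $e^xF(x)$ is a polynomial, $|\log\alpha|=-\log F(B)\sim B$ as $\alpha\to0$. Hence $B+\DA\sim|\log\alpha|$ whenever every $\Di=o(|\log\alpha|)$, and the upper bounds of Theorem \ref{upper} match the lower bounds of Theorem \ref{lower}. This proves Theorem \ref{main}.

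\section{The decentralized setup}\label{sec3}

In the communication scheme of \cite{ft}, sensor $k$ reports whenever its log-likelihood ratio has gained $\Di>0$ since its last report. The reporting times are $\tau_0^k:=0$ and
\[
\tau_n^k:=\inf\{t>\tau_{n-1}^k:Z_t^k-Z^k_{\tau_{n-1}^k}\ge\Di\},
\]
with $\inf\emptyset=\infty$. Let $N_t^k:=\max\{n:\tau_n^k\le t\}$ and $\uD:=\min_k\Di$.

The value of $Z^k$ at the latest report satisfies \eqref{up} and \eqref{low}, so Theorem \ref{main} covers the case in which this value is transmitted exactly. If each report is a single bit, the fusion center uses instead
\begin{equation}\label{bit}
\hat Z_t^k:=\Di N_t^k .
\end{equation}
This statistic discards an overshoot at every report, so \eqref{low} may fail. We avoid the overshoots by comparing it with a walk whose increments are bounded above.

\vspace{0.2cm}
\begin{theorem}\label{onebit}
With the statistics \eqref{bit} and the thresholds \eqref{AB}, $(T^*,d^*)\in\ccab$ and \eqref{opt0} holds. If $\Di\to\infty$ and $\Di=o(|\log\alpha|)$ for every $k$, then \eqref{opt1} holds for every $\cA\in\cP$.
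\end{theorem}
\vspace{0.2cm}

\begin{proof}
The value of $Z^k$ at the latest report is at least $\Di N_t^k$. Thus \eqref{up} holds, and Theorem \ref{main} gives the first assertion.

Fix $\cA\in\cP$ and $0<J<I_1^{\cA}$. For $c>0$ let
\[
U_t^k:=\sum_{s=1}^t\min\{\xi_s^k,c\},\qquad U_t:=\sum_{k\in\cA}U_t^k .
\]
By monotone convergence we can fix $c$ so that $\Exp_1^{\cA}[U_1]>J$. Since $e^{-\min\{\xi,c\}}\le e^{-\xi}+1$, \eqref{unit} gives $\Exp_1^{\cA}[e^{-U_1}]\le2^K$. So Lemma \ref{line} applies to $U$.

From time $\tau_{n-1}^k$ up to any time strictly before $\tau_n^k$, the walk $Z^k$ gains less than $\Di$, and therefore so does $U^k$. The step at time $\tau_n^k$ adds at most $c$ to $U^k$. Consequently, on every path,
\begin{equation}\label{det}
U_t^k\le(\Di+c)N_t^k+\Di .
\end{equation}
Summing over $k\in\cA$ and using Lemma \ref{line}, we get
\[
Jt-W\le U_t\le(1+c/\uD)\hat Z_t+\DA
\]
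for all $t$, and hence
\begin{equation}\label{path2}
T^*\le\hat T_B\le1+\frac{(1+c/\uD)B+\DA+W}{J}.
\end{equation}
Neither $c$ nor $W$ depends on $\alpha$, $\beta$ or the $\Di$. It follows that $\Exp_1^{\cA}[T^*]\prec|\log\alpha|/J$. Let $J\uparrow I_1^{\cA}$ and apply Theorem \ref{lower}.
\end{proof}

\vspace{0.2cm}
To implement $\check T_A$, the fusion center must know that all the $Z^k$ are at or below $-A$ at the same moment. If each sensor announces only its first visit to $(-\infty,-A]$, as suggested in \cite{ft}, the resulting rule is
\[
\check T_A':=\max_k\,\inf\{t\ge1:Z_t^k\le-A\}\le\check T_A .
\]
All our results hold with $\check T_A'$ in place of $\check T_A$. The sample size can only decrease, and the proof of Theorem \ref{errors} applies unchanged.

\section{Extensions}\label{sec4}

The proofs above give asymptotic optimality for every moment of order $r\ge1$, as is known for the generalized and mixture likelihood ratio tests \cite{ft2}. For the lower bound, combine \eqref{early} with $\Exp[T^r]\ge n^r\Pro(T>n)$. For the upper bounds, apply Minkowski's inequality to \eqref{path0}, \eqref{path1} and \eqref{path2}. Thus Theorems \ref{main} and \ref{onebit} remain true when $T^*$, $T$ and the rightmost terms of \eqref{opt0} and \eqref{opt1} are raised to the power $r$.

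Finally, \cite{ft} also gives a quantitative bound for the one-bit test in terms of the maximal expected overshoot
\[
C:=\max_{k\in\cA}\,\sup_{\Di>0}\Exp_1^{\cA}\bigl[Z^k_{\tau_1^k}-\Di\bigr],
\]
which is finite when the $\xi_1^k$, $k\in\cA$, have finite second moments under $\Pro_1^{\cA}$ \cite{lorden}. We did not need this bound, but it too has a short proof.

Work under $\Pro_1^{\cA}$ and fix $k\in\cA$. The gaps $\tau_n^k-\tau_{n-1}^k$ are i.i.d. and, by Lemma \ref{line}, integrable. By Wald's identity their mean is at most $(\Di+C)/I_1^k$. The first report of sensor $k$ at or after $\hat T_B$ has index $m^k:=N^k_{\hat T_B-1}+1$. The event $\{m^k\ge n\}=\{\tau_{n-1}^k<\hat T_B\}$ lies in $\Fc_{\tau_{n-1}^k}$, so it is independent of the $n$th gap. Therefore
\[
I_1^k\,\Exp_1^{\cA}[\hat T_B]\le I_1^k\,\Exp_1^{\cA}[\tau^k_{m^k}]\le(\Di+C)\,\Exp_1^{\cA}[m^k].
\]
Now sum over $k\in\cA$ and use
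\[
\sum_{k\in\cA}\Di m^k\le\hat Z_{\hat T_B-1}+\DA<B+\DA .
\]
This yields
\[
I_1^{\cA}\,\Exp_1^{\cA}[T^*]\le(1+C/\uD)(B+\DA),
\]
which is the bound of \cite[Section III]{ft} with its $O(\max_k\Di)$ term made explicit.

\end{document}
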